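# Approachability and Excludability with a Stack

Claude

*Autonomous unpublished manuscript*

We study repeated games with finite action sets and vector payoffs in which Player 1 must use a pushdown automaton: a finite automaton with an unbounded stack, on which it performs at most one operation per stage. We characterize, through a geometric game, the closed sets that he can approach up to an arbitrarily small error. Every such set contains a star-shaped approachable set. Every approachable union of two closed convex sets is such a set, whereas a union of three need not be. For every other closed set, one fixed strategy of Player 2, which ignores the play, almost surely drives the average payoff a fixed distance away from the set infinitely often, against every pushdown automaton.

*Key words:* repeated games; vector payoffs; approachability; excludability; pushdown automata; star-shaped sets

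*MSC subject classification:* Primary: 91A20; secondary: 91A05, 68Q45

**1. Introduction.** Blackwell [1] asked what a player can guarantee in a repeated game whose outcomes are vectors. He called a set *approachable* if Player 1 can make the average payoff converge to it, and *excludable* if Player 2 can keep the average payoff away from it from some stage on. He gave a geometric condition that implies approachability. By Hou [3] and Spinat [12], a closed set is approachable exactly when one of its closed subsets satisfies this condition.

Blackwell's strategy keeps track of the average payoff, and so needs unbounded memory. Lehrer and Solan [5] examined what can be done by finite automata, a model of bounded rationality used by Neyman [6] and Rubinstein [11], and by strategies with bounded recall. With either class, a closed set can be approached up to an arbitrarily small error if and only if it contains a *convex* approachable set. In [4] they showed that every other closed set is excludable against bounded-recall strategies. They also exhibited a union of two segments that is approachable and yet excludable against finite automata.

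We ask what happens when memory is unlimited in size but limited in access. A pushdown automaton may store any amount of information, but it can read only the most recently stored item that it has not yet erased. This restriction differs from a bound on the growth of memory, such as the one studied by Neyman and Okada [7] for scalar payoffs. To our knowledge it has not been considered in approachability theory.

Our main result characterizes the closed sets that are approachable with pushdown automata, in the same approximate sense and with one stack operation per stage. The criterion refers only to the one-shot game. Player 1 must choose a convex *core* for which he wins an auxiliary game, the *hull game*. The empty core gives back the criterion of Lehrer and Solan. In general the target must contain a star-shaped approachable set, but this is not sufficient. For a union of two closed convex sets, pushdown automata are as good as arbitrary strategies. Random transitions hidden from the opponent do not enlarge the class of sets.

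The dichotomy of [4] fails in this setting: a set may be neither approachable with pushdown automata nor excludable against them. It is restored if Player 2 is required to take the average payoff away from the set only infinitely often. She can then use a single strategy, which depends on neither the automaton, the set, nor the payoffs. We do not characterize excludability against pushdown automata in the original sense.

Restarting Blackwell's strategy in blocks is an idea from [5], and forcing convex combinations by long stationary phases is an idea from [4]. We also use marked positions in a derivation tree, as in Ogden [8], and the insertion of loops, as in Parikh [9]. Chatterjee and Velner [2] used such loops to analyze multidimensional mean payoffs in a given nonstochastic pushdown graph. Here the stack is random and hidden, so we need a pumping lemma that preserves probabilities up to a factor that is independent of the time scale.

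**2. The model and the main results.** We describe the game, the automata, and the hull game, and then state the results.

**2.1. Repeated games with vector payoffs.** The players have finite action sets $I$ and $J$, and observe past actions. The payoffs $u_{i,j}$ lie in the closed unit ball $\mathbb B$ of $\mathbb R^d$; in the examples we omit this normalization. We extend $u$ bilinearly to mixed actions, and write $\bar x_n$ for the average payoff in the first $n$ stages. For $q\in\Delta(J)$ let
$$H(q)=\{u_{p,q}:p\in\Delta(I)\}.$$
Euclidean distance is denoted by $d(\cdot,\cdot)$, and distances to the empty set are infinite. Let $B(F,\delta)=\{x:d(x,F)\le\delta\}$. Target sets $F$ are always nonempty.

DEFINITION 2.1 (BLACKWELL [1]). A strategy $\sigma$ of Player 1 *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that $\mathbf P_{\sigma,\tau}(\sup_{n\ge N}d(\bar x_n,F)\ge\varepsilon)<\eta$ for every strategy $\tau$ of Player 2. The set $F$ is then *approachable*.

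We use three known facts, due to Blackwell [1], Hou [3], and Spinat [12]. See also Perchet [10, §§1.1–1.2].

- (B1) A closed approachable set meets every $H(q)$. A closed convex set that meets every $H(q)$ is approachable.
- (B2) A closed approachable set has a nonempty closed subset $G\subseteq\mathbb B$ with the following property. For every $x$ there are a point $g\in G$ nearest to $x$ and $p\in\Delta(I)$ such that $\langle x-g,u_{p,q}-g\rangle\le0$ for all $q$.
- (B3) If $F$ is closed and $B(F,\delta)$ is approachable for every $\delta>0$, then $F$ is approachable.

**2.2. On pushdown automata.** A *pushdown automaton* has a finite set $S$ of states, an initial state, and a finite set $\Gamma$ of stack symbols. Initially the stack holds only a bottom symbol $\bot\in\Gamma$, which is never pushed or popped.

At each stage the automaton plays a mixed action that depends on its state $s$ and on the top symbol $\gamma$. It then observes the pair $(i,j)$ that was played, and draws a new state and an operation from a distribution that depends on $(s,\gamma,i,j)$. The operation is to *push* one symbol, to *pop* the top symbol, or to stay *idle*. If all these distributions are point masses, the automaton has *deterministic transitions*; its actions may still be mixed.

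The state and the contents of the stack form the *configuration*, which Player 2 does not observe.

DEFINITION 2.2. (1) A set $F$ is *approachable with pushdown automata* if for every $\delta>0$ some pushdown automaton approaches $B(F,\delta)$.

(2) It is *recurrently excludable against pushdown automata* if there are a strategy $\tau$ and $\varepsilon>0$ such that, for every pushdown automaton $A$,
$$\mathbf P_{A,\tau}\Big(\limsup_{n\to\infty}d(\bar x_n,F)\ge\varepsilon\Big)=1.\tag{1}$$

(3) It is *excludable against pushdown automata* if the same holds with $\liminf$ in place of $\limsup$.

Parts (1) and (3) carry the notions of [4] over to the present class of strategies.

**2.3. The hull game.** A *core* is a compact convex set $K\subseteq\mathbb B$, possibly empty. A *position* is a finite sequence $(y_1,\dots,y_k)$ in $\mathbb B$, and its *hull* is $\operatorname{conv}(K\cup\{y_1,\dots,y_k\})$. A mixed action $q\in\Delta(J)$ is *legal* at this position if
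$$\operatorname{conv}\big(H(q)\cup\{y_k\}\big)\cap K=\emptyset.\tag{2}$$
Here and below, $\{y_k\}$ is omitted when $k=0$.

DEFINITION 2.3. The *hull game* $\mathcal G(F,K)$ starts at the empty position. In each round Player 2 names a legal $q$, and Player 1 appends a point of $H(q)$ to the position. The game ends if no $q$ is legal. Player 1 wins if the hull of every position that occurs, including the empty one, is contained in $F$.

One may think of $K$ as the set of average payoffs that Player 1 can safely forget, and of $y_1,\dots,y_k$ as debts recorded on the stack. If (2) fails, he can answer $q$ with a payoff that lies in $K$, or with one that cancels the top debt into $K$. Otherwise he must record a new debt. Only the last debt appears in (2), because the others are out of reach. All convex combinations must lie in $F$, because Player 2 controls how long each part of the play lasts.

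**2.4. Results and examples.**

**2.4.1. Approachability with pushdown automata.** Our main result is proved in §§3.1–3.2.

THEOREM 2.1. *For a closed set $F\subseteq\mathbb R^d$ the following statements are equivalent.*

- (a) *$F$ is approachable with pushdown automata.*
- (b) *$F$ is approachable with pushdown automata that have deterministic transitions.*
- (c) *Player 1 has a winning strategy in $\mathcal G(F,K)$ for some core $K$.*
- (d) *$F$ is not recurrently excludable against pushdown automata.*

When $K=\emptyset$ every $q$ is legal, and Player 2 may name a dense sequence. By (B1), Player 1 wins $\mathcal G(F,\emptyset)$ if and only if $F$ contains a convex approachable set. This is the criterion for finite automata.

A set $G$ is *star-shaped* if there is $k\in G$ such that $[k,x]\subseteq G$ for all $x\in G$. As in [4], a point $x\in F$ is *sharp* if for every $\varepsilon>0$ some $q$ satisfies $H(q)\cap F\subseteq B(x,\varepsilon)$. By [4, Theorem 2.2], a closed set that is approachable with finite automata contains the convex hull of its sharp points. The counterpart for a stack is the following.

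COROLLARY 2.1. *A closed set $F$ that is approachable with pushdown automata contains a closed star-shaped approachable set. In particular, there is $k\in F$ such that $[k,x]\subseteq F$ for every sharp point $x$ of $F$.*

For some families of targets a stack is all that is needed.

THEOREM 2.2. *Let $F$ be a union of finitely many closed convex sets, at least two, whose pairwise intersections all coincide. If $F$ is approachable, then it is approachable with pushdown automata. In particular, this holds for every union of two closed convex sets.*

Both statements are proved in §3.3. Theorem 2.2 applies to the set $F_2$ of [4, Example 2.1], which is excludable against finite automata.

EXAMPLE 2.1. Let $I=J=\{-1,1\}$ and $u_{i,j}=(j,i)$. Let $F$ be the graph of a function $f:[-1,1]\to[-\frac12,\frac12]$ with Lipschitz constant at most $\frac14$.

The set $F$ is approachable. Write $\bar x_n=(\bar\jmath_n,\bar\imath_n)$ and $E_n=n(\bar\imath_n-f(\bar\jmath_n))$. The bounds on $f$ give $|E_{n+1}-E_n-i_{n+1}|\le1$. By playing $-1$ when $E_n\ge0$ and $1$ otherwise, Player 1 keeps $|E_n|\le2$.

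The sets $H(q)$ are vertical segments, so by (B1) no proper closed subset of $F$ is approachable. Hence $F$ is approachable with finite automata if and only if $f$ is affine. By Corollary 2.1 and Theorem 2.2, it is approachable with pushdown automata if and only if it consists of at most two segments. Thus a stack buys exactly one kink, and the last assertion of Theorem 2.2 fails for three convex sets.

EXAMPLE 2.2. Star-shapedness is not sufficient. Let two copies of the preceding game be played simultaneously, with $f(x)=|x|/4$. The set $F\times F\subseteq\mathbb R^4$ is approachable and star-shaped. Suppose that Player 1 wins $\mathcal G(F\times F,K)$.

Every $y\in F\times F$ is the only point of $F\times F$ in some $H(q)$. Either $y\in K$, or this $q$ is a legal first move and forces the reply $y$. In both cases $\operatorname{conv}(K\cup\{y\})\subseteq F\times F$. As this holds for all $y$, we get $K\subseteq\{0\}$.

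Player 2 can now force the reply $(1,\frac14,1,\frac14)$ and then the reply $(1,\frac14,-1,\frac14)$. Both moves are legal, because the first coordinate equals $1$ on the convex hulls in (2). The midpoint of the two replies is not in $F\times F$, a contradiction.

**2.4.2. Excludability against pushdown automata.** The implication from (d) to (c) holds in a stronger form.

THEOREM 2.3. *Player 2 has a strategy $\tau^*$, which depends only on $J$ and ignores the actions of Player 1, with the following property. If $F$ is closed and (c) fails, then there is $\varepsilon>0$ such that (1) holds with $\tau=\tau^*$ for every pushdown automaton $A$.*

The word "recurrently" cannot be dropped from Theorem 2.1.

EXAMPLE 2.1—CONTINUED. Consider an automaton that simulates a simple symmetric random walk. It keeps the absolute value on the stack and the sign of the current excursion in its state, and it plays this sign. By the arcsine law and the Hewitt–Savage zero–one law, $\limsup\bar\imath_n=1$ and $\liminf\bar\imath_n=-1$ almost surely.

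Whatever Player 2 does, $\bar x_n$ therefore crosses the graph infinitely often, with steps that tend to zero. So $F$ is not excludable against pushdown automata. If $f$ has two kinks, $F$ is not approachable with them either.

**3. Proofs.** The implications (b) $\Rightarrow$ (a) $\Rightarrow$ (d) are immediate. In §3.1 we prove (c) $\Rightarrow$ (b). In §3.2 we prove Theorem 2.3, which gives (d) $\Rightarrow$ (c).

**3.1. Approachability with pushdown automata.** Fix a winning strategy in $\mathcal G(F,K)$ and $0<\delta<1/7$. We construct an automaton with deterministic transitions that approaches $B(F,15\delta)$.

Write $\hat x=(x,1)\in\mathbb R^{d+1}$, and let $\hat K=\{0\}\cup\{t\hat x:t\ge0,\ x\in K\}$, a closed convex cone. Set $W=2/\delta$.

*Step 1. The Stack Symbols.* Choose a finite set $Q\subseteq\Delta(J)$ such that every $H(q)$ is within Hausdorff distance $\delta$ of some $H(q')$ with $q'\in Q$. Choose a map $y\mapsto[y]$ from $\mathbb B$ into a finite subset of $\mathbb B$ such that $\|y-[y]\|\le\delta^2$.

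Consider the positions that arise when Player 1 follows his winning strategy and Player 2 names only legal $q\in Q$ with $d(H(q),K)\ge\delta$. The *symbol* of such a position $(y_1,\dots,y_k)$, $k\ge1$, is
$$\gamma=(Z_\gamma,z_\gamma)=\big(\{[y_1],\dots,[y_k]\},[y_k]\big).$$
The empty position has the symbol $\bot$, with $Z_\bot=\emptyset$. Let $\Gamma$ be the finite set of symbols that occur, and fix a representative position for each. Since the strategy is winning,
$$\operatorname{conv}(K\cup Z_\gamma)\subseteq B(F,\delta)\qquad\forall\gamma\in\Gamma.\tag{3}$$

When $\gamma$ is on top, we allow the following set $O_\gamma$ of operations, each with a vector $a_\gamma(o)$:

- idle, with vector $0$;
- pop, if $\gamma\ne\bot$, with vector $-W\hat z_\gamma$;
- push $\gamma'$, for any $\gamma'\neq\bot$ with $Z_{\gamma'}\supseteq Z_\gamma$, with vector $W\hat z_{\gamma'}$.

*Step 2. A Convex Target for Each Symbol.* Define
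$$A_\gamma=\hat K+\operatorname{conv}\{a_\gamma(o):o\in O_\gamma\},\qquad C_\gamma=\{x:d(\hat x,A_\gamma)\le3\delta\}.$$
We claim that the closed convex set $C_\gamma$ is approachable. By (B1) and the choice of $Q$, it suffices to find, for each $q\in Q$, a point $h\in H(q)$ with $d(\hat h,A_\gamma)\le2\delta$.

If $d(H(q),K)<\delta$, take $h$ within $\delta$ of $K$. Assume from now on that $d(H(q),K)\ge\delta$.

Suppose that $q$ is legal at the representative of $\gamma$. Let $h$ be the winning reply, and $\gamma'$ the symbol of the extended position. Then push $\gamma'$ is allowed, so $\hat z_{\gamma'}\in A_\gamma$. Moreover, $\|h-z_{\gamma'}\|\le\delta^2$.

Suppose that $q$ is not legal there. Then $\gamma\ne\bot$, and the last point $y$ of the representative satisfies $d(y,K)\ge\delta$. Since (2) fails, there are $h\in H(q)$ and $\alpha\ge0$ with $k:=(h+\alpha y)/(1+\alpha)\in K$. From $y-k=(y-h)/(1+\alpha)$ we get $\alpha\le W$. Thus $\hat h=(1+\alpha)\hat k-\alpha\hat y$ is within $\alpha\delta^2\le2\delta$ of the point $(1+\alpha)\hat k-\alpha\hat z_\gamma\in A_\gamma$. This proves the claim.

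*Step 3. The Automaton.* Choose $n$ and behavior strategies $\sigma_\gamma$ such that $\mathbf E_{\sigma_\gamma,\tau}\,d(\bar x_n,C_\gamma)\le\delta$ for all $\gamma$ and $\tau$. The automaton plays in blocks of $n$ stages, and operates on the stack only at the last stage of a block. In a block with $\gamma$ on top it follows $\sigma_\gamma$, storing the history of the block in its state.

For each $\gamma$ and each possible block average $x$, fix a probability vector $\pi$ on $O_\gamma$ with rational entries such that
$$d\Big(\hat x-\sum_o\pi(o)a_\gamma(o),\ \hat K\Big)\le d(x,C_\gamma)+4\delta.\tag{4}$$
The state also stores a vector $e_\gamma\in\mathbb R^{O_\gamma}$ for every $\gamma$, initially zero. At the end of a block with $\gamma$ on top, the automaton adds $\pi$ to $e_\gamma$. It then performs an operation $o$ that maximizes $e_\gamma(o)$, breaking ties in a fixed way, and subtracts $1$ from $e_\gamma(o)$.

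After each update the entries of $e_\gamma$ sum to zero and exceed $-1$. They are multiples of a fixed rational number. Hence finitely many states suffice.

*Step 4. The Average Payoff.* Let $\xi_l$ be the value of $d(x,C_\gamma)$ in block $l$. Sum the vectors $\sum_o\pi(o)a_\gamma(o)$ over the first $m$ blocks. Because the $e_\gamma$ are bounded, the result differs by $O(1)$ from the sum of the vectors of the operations performed. The latter sum is $W\sum\hat z_\gamma$, taken over the symbols now on the stack above $\bot$.

The sets $Z_\gamma$ increase up the stack. So all these points $z_\gamma$ belong to the set $Z$ of the top symbol. By (4), the distance from $m(\bar x_{mn},1)$ to the convex cone generated by $\{\hat x:x\in K\cup Z\}$ is at most
$$\sum_{l\le m}\xi_l+4\delta m+O(1).$$

We have $0\le\xi_l\le2$, and the conditional mean of $\xi_l$ given the earlier blocks is at most $\delta$. By the Azuma–Hoeffding inequality, the probability that $\sum_{l\le m}\xi_l\le2\delta m$ for all $m\ge m_0$ tends to $1$ as $m_0\to\infty$, uniformly in $\tau$.

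On this event, for large $m$, the point $(\bar x_{mn},1)$ is within $7\delta<1$ of some $t\hat x$ with $t>0$ and $x\in\operatorname{conv}(K\cup Z)$. Then $|1-t|\le7\delta$, so $\|\bar x_{mn}-x\|\le14\delta$. By (3), $\bar x_{mn}\in B(F,15\delta)$. Within block $m$ the average moves by $O(1/m)$, and the result follows. $\square$

**3.2. Recurrent excludability.** Assume throughout this subsection that $F$ is closed and that (c) fails.

The plan is as follows. Lemma 3.1 shows that Player 2 wins all the hull games with a common margin and in a bounded number of rounds. We then let her redraw her mixed action at random times. Lemma 3.2 shows that certain pieces of the resulting play, called loops, can be repeated at a bounded cost in probability. Lemma 3.3 shows that if she could see the stack, she could produce loops whose averages have a convex combination far from $F$. Her random draws imitate this behavior with probability bounded away from zero, which yields Proposition 3.1. Finally, $\tau^*$ repeats the experiment at growing time scales.

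Fix a dense sequence $q^1,q^2,\dots$ in $\Delta(J)$, and a probability distribution $\nu$ on its terms that gives each of them positive mass. Call $q$ *$m$-legal* at a position if $q\in\{q^1,\dots,q^m\}$ and
$$d\big(\operatorname{conv}(H(q)\cup\{y_k\}),K\big)>1/m.$$

LEMMA 3.1. *There is $m$ such that, for every core $K$, Player 2 can force in $\mathcal G(F,K)$ a position whose hull is not contained in $B(F,1/m)$, using at most $m$ rounds and only $m$-legal moves.*

PROOF. The cores form a compact space under the Hausdorff metric, with $\emptyset$ as an isolated point. Let $\mathcal W(m,l)$ be the set of pairs $(K,\mathbf y)$, where $\mathbf y$ is a position, from which Player 2 can force the stated goal in at most $l$ rounds by $m$-legal moves. These sets increase in $m$ and $l$. They are open, by induction on $l$, because the defining inequalities are strict and each $H(q)$ is compact. Let $\mathcal W$ be their union.

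Suppose that $(K,\mathbf y)\notin\mathcal W$. Then the hull of $\mathbf y$ lies in $F$. Let $q$ be legal at $\mathbf y$, and choose $q_m\to q$ such that $q_m$ is $m$-legal for large $m$. Since $(K,\mathbf y)\notin\mathcal W(m,m+1)$, there is $y^m\in H(q_m)$ with $(K,(\mathbf y,y^m))\notin\mathcal W(m,m)$. A limit point $y$ of $(y^m)$ lies in $H(q)$. Openness and monotonicity give $(K,(\mathbf y,y))\notin\mathcal W$.

Player 1 can therefore stay outside $\mathcal W$ forever, and win. As (c) fails, $\mathcal W$ contains the empty position paired with every core. By compactness, so does some $\mathcal W(m,m)$. $\square$

Fix this $m$, and set $\varepsilon=1/m$, $\eta=\varepsilon/16$, and $Q=\{q^1,\dots,q^m\}$.

For an integer $T\ge2$, the strategy $\tau_T$ draws $q$ from $\nu$ and then repeats the following. With probability $1/T$ it redraws $q$ from $\nu$; we call this a *mark*, and no stage is played. Otherwise it plays $q$ for one stage.

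It is convenient to credit each stage with $u_{i,q}\in H(q)$ in place of $u_{i,j}$, where $q$ is the current mixed action. Averages below refer to these credited payoffs, and $\bar z_n$ denotes the average over the first $n$ stages.

Fix a pushdown automaton $A$. Let $\theta(s,\gamma,q)$ be the number of stages until the current top symbol $\gamma$ is popped, when $A$ starts in state $s$ and Player 2 plays $q$ forever. It may be infinite, and its law does not depend on the rest of the stack.

PROPOSITION 3.1. *There are $\rho>0$ and $L$ with the following property. Let $T\ge2$ and $b\ge1$ satisfy*
$$b\sum_{s\in S,\ \gamma\in\Gamma,\ q\in Q}\mathbf P\big(T/b\le\theta(s,\gamma,q)\le LT\big)\le\tfrac12.\tag{5}$$
*If $A$ starts from a configuration with at most $b$ symbols and Player 2 follows $\tau_T$, then with probability at least $\rho$ there is $n\in[T,LT]$ such that $d(\bar z_n,F)\ge\varepsilon/2$.*

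The proof needs some terminology and two lemmas. Fix $T$ and the starting configuration $c$. No constant below depends on $T$ or $c$.

*Runs.* A *mode* is a pair $(s,q)$. A *step* is a mark or a stage. It records the mode and top symbol before it and everything drawn during it, and its *weight* is its conditional probability. Marks leave the stack unchanged.

A *run* is a trajectory that ends with a mark, modified by using artificial modes as follows.

- It is preceded by *opening pushes*, which start in artificial modes and build the stack of $c$ from the empty stack. The last of them leads to the first mode $(s,q)$ and has weight $\nu(q)$. The others have weight $1$.
- Its last mark leads to an artificial mode $\dagger$ and has weight $1/T$.
- It is followed by *closing pops* in mode $\dagger$, of weight $1$, which empty the stack.

The weight $w$ of a sequence of steps is the product of their weights, and the weight of a set is the sum over its elements. Distinct runs with the same number of marks describe disjoint events. The weight of a set of such runs is thus its probability, and is at most $1$.

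*Nodes.* The *nodes* of a run $r$ are the instants $t=0,1,\dots$ that delimit its steps. Let $e(t)$ be the last instant such that the stack is at least as high as at $t$ throughout $[t,e(t)]$. Let $r[t]$ be the sequence of steps from $t$ to $e(t)$. It restores the stack, and reads nothing below the symbol that is on top at $t$.

Call $t'$ a *descendant* of $t$ if $t<t'\le e(t)$. This makes the nodes a tree. A node followed by a step that leaves the stack unchanged has one child, $t+1$. A node followed by a push has two children, $t+1$ and $e(t+1)+1$. All other nodes are leaves.

A node is *special* if it is followed by a mark, or if it has two children $t'$ and $t''$ and both $r[t']$ and $r[t'']$ contain marks. Whether $t$ is special depends only on $r[t]$. We use two facts.

- (S1) If $t$ is special and $t'$ is a descendant of $t$, then $r[t]$ contains a mark outside $r[t']$.
- (S2) A run with $M$ marks has at most $2M$ special nodes. It has a chain of more than $\log_2M$ special nodes, each a descendant of the previous one.

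The first fact follows from the definition. For the second, note that the last common ancestor of two incomparable special nodes is special. So the special nodes themselves form a tree. In it every node has at most two children, and every node that is not followed by a mark has exactly two.

*Loops.* A node is *ordinary* if its mode is not artificial. The *label* of $t$ consists of the mode at $t$, the top symbol at $t$, and the mode at $e(t)$.

Let $t$ and its descendant $t'$ be ordinary special nodes with the same label $X$, and write $r[t]=v\,r[t']\,v'$. The pair $(v,v')$ is a *loop* with label $X$. Its weight, marks, stages, and average are those of $v$ and $v'$ together.

To *delete* the loop is to replace $r[t]$ by $r[t']$. To *insert* it at a special node $t''$ with label $X$ of a run $r''$ is to replace $r''[t'']$ by $v\,r''[t'']\,v'$. Both operations produce runs, because the modes and top symbols match. Note that if $X$ ends in $\dagger$, then the last mark lies in $r[t']$ and $v'$ consists of closing pops. Otherwise all of $r[t]$ precedes the last mark.

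LEMMA 3.2. *Let $\mathcal C$ be a set of loops, each with label $X$ and $\mu$ marks. Let $\mathcal E$ be a set of runs, each with $M$ marks.*

(i) *If every run in $\mathcal E$ contains a loop of $\mathcal C$, then $w(\mathcal C)\ge w(\mathcal E)/(2M)$.*

(ii) *Suppose that every run in $\mathcal E$ has a special node with label $X$. Let $\mathcal E'$ consist of all runs obtained by inserting a loop of $\mathcal C$ at the first such node. Then*
$$w(\mathcal E')\ge\frac{w(\mathcal E)\,w(\mathcal C)}{4(M+\mu)^2}.$$
*Moreover, insertion preserves the existing special nodes and their labels.*

PROOF. (i) Delete one loop of $\mathcal C$ from each run in $\mathcal E$. The original run is determined by the shorter run, one of its special nodes, and the loop. Its weight is the product of the weights of the shorter run and the loop. The shorter runs have $M-\mu$ marks, so their total weight is at most $1$. By (S2), $w(\mathcal E)\le2M\,w(\mathcal C)$.

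(ii) Insertion changes the segment of an existing node only by adding steps, and it preserves the modes and top symbols at the ends of that segment. This gives the last assertion.

The node at the start of the inserted $v$ is also special. Indeed, it was special in the run from which the loop came, and the segment enclosed by $v$ and $v'$ contains a mark in both runs. The old run and the loop are therefore determined by the new run and two of its special nodes. By (S2), each run in $\mathcal E'$ arises in at most $4(M+\mu)^2$ ways. Since weights multiply, the inequality follows. $\square$

A *block* consists of the stages since the previous mark, or since the start, together with the mark that ends them. It is *regular* if it has between $T$ and $2T$ stages.

We consider *rules* that see the whole trajectory, including the configurations. A rule divides the play into *phases*. At the start of a phase it chooses a number of blocks, and one $q\in Q$ to be used in all of them. At the end of a phase it may stop. A phase is *calm* if symbols of the original stack of $c$ are popped in at most two of its blocks.

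LEMMA 3.3. *There are a constant $\bar M$ and a rule with the following property. If all blocks are regular, the rule stops after at most $\bar M$ blocks. If in addition all phases are calm, the resulting run contains loops, each with at least $T$ stages, such that some convex combination of their averages lies outside $B(F,\varepsilon)$.*

PROOF. Assume that all blocks are regular. The rule stops after any phase that is not calm, so we may also assume that all phases so far are calm. Let $D=|S||Q|$.

At the end of a phase, consider the run obtained by stopping there. Call a node $t$ *closed* if $e(t)$ precedes the last mark, and *open* otherwise. Ancestors of open nodes are open. If the play continues, closed nodes keep their segments and labels, and special nodes remain special.

*Step 1. The Outcome of a Long Phase.* A *ladder* in a phase with mixed action $q$ is a sequence $t_0<t_1<\dots<t_{D+1}$ of special nodes of the phase with the following properties. They are open at the end of the phase, and they have the same mode and top symbol. Any two of them are separated by at least $T$ stages. The average between any two of them is within $\eta$ of the average $y$ between $t_0$ and $t_1$. We call $y\in H(q)$ the *value* of the ladder.

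We claim that for every $M_0$ there is $N(M_0)$ such that a phase of $N(M_0)$ blocks with mixed action $q$, preceded by $M_0$ blocks, ends with at least one of the following:

- ($\alpha$) a loop between two closed nodes that has at least $T$ stages and an average within $\eta$ of $H(q)$;
- ($\beta$) a ladder.

A special node that is not ordinary precedes the opening push of a symbol of $c$. A mark then occurs after this symbol is popped and before the symbol below it is popped. So its pop is the last pop of a symbol of $c$ in some block. By calmness there are at most $2(M_0+1)$ such nodes.

By (S2), if $N(M_0)$ is large, there is therefore a chain of ordinary special nodes, of any prescribed length, that are either all closed or all open.

Suppose that they are closed, and let $a\ge M_0+3$. There are at most $D^2|\Gamma|$ labels, so a long chain contains two nodes with the same label that are at least $a$ places apart. By (S1) their loop has at least $a$ marks. It consists of two intervals, and hence contains at least $a-M_0-2$ complete blocks of the current phase. At most $2M_0T$ of its stages precede this phase. Its average is thus within $4M_0/(a-M_0-2)$ of $H(q)$. For large $a$ this gives ($\alpha$).

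Suppose that they are open. By (S1) a mark occurs between any two of them, so at most $M_0+1$ of them precede the phase. Discard these, and keep every second node of the rest. Any two remaining nodes are separated by a complete block. Pass to a subsequence with a common mode and top symbol. Partition $\mathbb B$ into finitely many cells of diameter at most $\eta$, and color each pair of nodes by the cell that contains the average between them. If the chain is long enough, Ramsey's theorem gives ($\beta$).

*Step 2. The Rule.* The rule keeps a list of loops between closed nodes, initially empty. Let $K$ be the convex hull of their averages.

An *attempt* simulates $\mathcal G(F,K)$ from the empty position, with Player 2 following Lemma 3.1. The rule stops as soon as the hull of the position is not contained in $B(F,\varepsilon)$. When Player 2 names $q_k$ in round $k$, the rule plays a phase of $N(M_0)$ blocks with $q_k$, where $M_0$ counts all earlier blocks. It then applies the first of the following cases that holds.

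1. We have $k\ge2$, and the node $t_1$ of the ladder from round $k-1$ is now closed. Then $t_1,\dots,t_{D+1}$ all became closed during the current phase. Two of them have the same final mode, and so define a loop $(v,v')$. The part $v$ has at least $T$ stages and an average within $\eta$ of $y_{k-1}$, while $v'$ lies in the current phase. Add this loop to the list, and start a new attempt.
2. Outcome ($\alpha$) occurs. Add its loop to the list, and start a new attempt.
3. Outcome ($\beta$) occurs. Choose a ladder, take its value as Player 1's reply $y_k$, and continue the attempt.

*Step 3. Conclusion.* In cases 1 and 2, the average of the new loop is within $\eta$ of $\operatorname{conv}(H(q_k)\cup\{y_{k-1}\})$. Since $q_k$ is $m$-legal, its distance from $K$ exceeds $\varepsilon/2$. The averages on the list are therefore $\varepsilon/2$-separated points of $\mathbb B$, which bounds the number of attempts. Each attempt has at most $m$ phases, and the length of a phase is a function of the number of earlier blocks. This gives $\bar M$.

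Consider the last attempt, with final position $(y_1,\dots,y_k)$. At the end of each of its phases, the nodes $t_1$ of all its ladders so far are open. For the newest ladder this holds by definition, and for the preceding one it holds because case 1 did not occur. By induction, the older nodes $t_1$ are ancestors of the latter, so they are open too.

In the final run, the nodes $t_0$ and $t_1$ of the $l$th ladder thus have the same label, which ends in $\dagger$. They define a loop with at least $T$ stages and average $y_l$. Hence every point of the final hull is a convex combination of averages of loops of the required kind. Some point of this hull lies outside $B(F,\varepsilon)$. $\square$

PROOF OF PROPOSITION 3.1. Choose an integer $R\ge3\bar M(d+2)/\eta$, and let $L=2R$.

*Step 1. Following the Rule by Chance.* Let $\mathbf P'$ be the law of the run when the mixed actions are chosen by the rule, and the block lengths are drawn independently in advance from their law under $\tau_T$ conditioned on $[T,2T]$.

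If a phase is not calm, two pops of symbols of $c$ in it are at least $T$ stages apart. Then two successive such pops are between $T/b$ and $2\bar MT\le LT$ stages apart. The first of them uncovers a symbol $\gamma$ of $c$, in some state $s$. Until the phase ends, the time needed to pop this symbol behaves as $\theta(s,\gamma,q)$. Each of the at most $b$ symbols is uncovered in this way at most once. By (5), all phases are calm with $\mathbf P'$-probability at least $\frac12$.

Under $\tau_T$ a block is regular with probability
$$(1-1/T)^T-(1-1/T)^{2T+1}\ge\tfrac16.$$
Let $\kappa=\frac16\min_{q\in Q}\nu(q)$. The weight of each run is at least $\kappa^{\bar M}$ times its $\mathbf P'$-probability. So the set $\mathcal E_0$ of runs produced by the rule with regular blocks and calm phases has weight at least $\kappa^{\bar M}/2$.

*Step 2. Sorting the Loops.* For a loop or a run, let $g\in\mathbb R^{d+1}$ be the pair (total credited payoff, number of stages), divided by $T$. For the runs in $\mathcal E_0$ and their loops, $\|g\|\le3\bar M$. Partition the ball of this radius into finitely many cells of diameter at most $\eta$. A *class* consists of all loops with a given label, a given number of marks, and $g$ in a given cell.

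By Lemma 3.3 and Carathéodory's theorem, we can select $d+1$ loops in each run of $\mathcal E_0$, repetitions allowed, that witness the conclusion of the lemma. Sort the runs by their number of marks and by the classes of the selected loops. The number of possibilities is bounded by a constant. Hence there is a set $\mathcal E\subseteq\mathcal E_0$ with a common number of marks, common classes $\mathcal C_0,\dots,\mathcal C_d$, and weight at least a constant $\rho_1>0$. By Lemma 3.2(i),
$$w(\mathcal C_k)\ge\rho_1/(2\bar M),\qquad k=0,\dots,d.$$

*Step 3. Pumping.* Fix one run in $\mathcal E$, with selected loops $\ell_0,\dots,\ell_d$. Let $z$ be a convex combination of their averages with $d(z,F)>\varepsilon$. Each of these loops has at least $T$ stages, so
$$(z,1)=\sum_k\beta_k\,g(\ell_k)\quad\text{for some }\beta_k\ge0\text{ with }\sum_k\beta_k\le1.$$

Starting from $\mathcal E$, apply Lemma 3.2(ii) $\lfloor R\beta_k\rfloor$ times with the class $\mathcal C_k$, for each $k$. There are at most $R$ insertions, and the number of marks never exceeds $(R+1)\bar M$. The resulting runs have a common number of marks, and their total probability is at least a constant $\rho>0$.

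For each resulting run $r$, the cells contribute an error of at most $\eta R$. The original run and the integer parts contribute at most $3\bar M(d+2)$. Thus
$$\|g(r)-R(z,1)\|\le2\eta R.$$
So $r$ has $n\in[T,LT]$ stages, and $\|\bar z_n-z\|\le4\eta/(1-2\eta)\le\varepsilon/2$. $\square$

PROOF OF THEOREM 2.3. The strategy $\tau^*$ plays in epochs $k=2,3,\dots$. Let $n_k$ be the number of stages before epoch $k$, and set $b=n_k+1$ and $a=kb$. In epoch $k$, Player 2 draws $T$ uniformly from $\{a^2,a^4,\dots,a^{2a}\}$ and follows $\tau_T$ for $ka^{2a}$ stages. This strategy depends only on $\nu$.

Fix $A$. At the start of epoch $k$ its stack has at most $b$ symbols. For $k\ge L$, the $a$ intervals $[T/b,LT]$ are pairwise disjoint, so each $\theta(s,\gamma,q)$ falls in at most one of them. The mean over $T$ of the left-hand side of (5) is therefore at most $|S||\Gamma||Q|/k$. For large $k$, condition (5) holds for at least half of the values of $T$.

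Condition on the entire past, including the configuration. By Proposition 3.1, with probability at least $\rho/2$ some initial part of epoch $k$ has at least $T$ stages and an average at distance at least $\varepsilon/2$ from $F$. By the conditional Borel–Cantelli lemma, this almost surely happens in infinitely many epochs.

Since $T\ge kn_k$, including the earlier epochs changes such an average by at most $2/k$. The differences between actual and credited payoffs are bounded martingale differences, so their averages tend to zero almost surely. Hence $\limsup d(\bar x_n,F)\ge\varepsilon/2$ almost surely. The number $\varepsilon$ came from Lemma 3.1, and does not depend on $A$. $\square$

**3.3. The geometric consequences.**

PROOF OF COROLLARY 2.1. By Theorem 2.1, Player 1 has a winning strategy in some $\mathcal G(F,K)$. If $K=\emptyset$, then $F$ contains a closed convex approachable set $G$.

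Otherwise, let $G\subseteq F$ be the closure of the union of the hulls of all positions consistent with this strategy. It is star-shaped about every point of $K$, and the same strategy wins $\mathcal G(G,K)$. By Theorem 2.1 and (B3), $G$ is approachable.

In both cases $G$ is closed and meets every $H(q)$, so it contains every sharp point of $F$. $\square$

PROOF OF THEOREM 2.2. Write $F=C_1\cup\dots\cup C_m$, and let $K=C_1\cap C_2\cap\mathbb B$. Let $G\subseteq F$ be given by (B2). We claim that
$$y\in G\cap C_a\ \text{ and }\ \operatorname{conv}(H(q)\cup\{y\})\cap K=\emptyset\quad\Longrightarrow\quad G\cap C_a\cap H(q)\ne\emptyset.\tag{6}$$

Let $P=\operatorname{conv}(H(q)\cup\{y\})$, and choose $r>0$ with $B(P,r)\cap K=\emptyset$. The compact sets $G_l=G\cap C_l\cap B(P,r)$ are pairwise disjoint, and so lie at positive distances from each other.

For $0<t<1$, define $x_0=y$ and $x_{n+1}=(1-t)x_n+t\,u_{p_n,q}$, where $g_n$ and $p_n$ are given by (B2) at $x_n$. Then $x_n\in P$, $d(x_n,H(q))\to0$, and
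$$\|x_{n+1}-g_{n+1}\|^2\le\|x_{n+1}-g_n\|^2\le(1-t)^2\|x_n-g_n\|^2+4t^2.$$
By induction $\|x_n-g_n\|\le2\sqrt t$, and hence $\|g_{n+1}-g_n\|\le2t+4\sqrt t$.

For small $t$, every $g_n$ therefore lies in some $G_l$, and consecutive terms lie in the same one. As $g_0=y$, they all lie in $G_a$. Thus $d(G_a,H(q))\le2\sqrt t$, and letting $t\to0$ proves (6).

In $\mathcal G(F,K)$, let Player 1 answer the first move $q_1$ by a point of $G\cap H(q_1)$. Such a point exists, because the recursion above gives $d(G,H(q_1))\le2\sqrt t$ for every $t$. It lies in some $C_a$, and by (6) he can answer every later legal move in $G\cap C_a$. All the hulls are then contained in $C_a\subseteq F$, and Theorem 2.1 applies. $\square$
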